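\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\RTD}{\mathrm{RTD}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{A Short Proof of Hardness of Computing\\ Recursive Teaching Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Manurangsi proved that, under the exponential time hypothesis (ETH), the recursive teaching dimension of an explicitly given concept class cannot be computed in $n^{o(\log n)}$ time. We give a simpler proof. It reduces directly from 3SAT, creates one hypercube of concepts per clause, and uses nothing beyond the definitions.
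\end{abstract}

\section{Introduction}

Let $X$ be a finite set, called the \emph{domain}. A \emph{concept} is a subset $c \subseteq X$, identified with its indicator function, and a \emph{concept class} $\cC$ is a family of concepts. Two concepts $c, c'$ \emph{agree} on $S \subseteq X$ if $c \cap S = c' \cap S$. A teacher conveys a concept to a learner by revealing its values on enough points to eliminate the rest of the class.

\begin{definition}[Teaching Set~\cite{SM90,GK95}]
A set $S \subseteq X$ is a \emph{teaching set} of $c \in \cC$ with respect to $\cC$ if no other concept in $\cC$ agrees with $c$ on $S$.
\end{definition}

In recursive teaching, the concepts are put in order, and each has to be told apart only from those that follow it.

\begin{definition}[Recursive Teaching Dimension~\cite{ZLHZ11}]
A \emph{teaching plan} for $\cC$ is an ordering $c_1, \dots, c_r$ of $\cC$ together with, for each $\ell$, a teaching set of $c_\ell$ with respect to $\{c_\ell, \dots, c_r\}$. The \emph{recursive teaching dimension} $\RTD(\cC)$ is the least $k$ for which some teaching plan uses only sets of size at most $k$.
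\end{definition}

Much of the work on RTD concerns its relation to the VC dimension $d$ (e.g.~\cite{Kuh99,DFSZ14}). Hu et al.~\cite{HWLW17} proved an upper bound of $O(d^2)$, and recent preprints (e.g.~\cite{CLW26,HS26}) give classes that match it. Our subject is the complexity of computing RTD, a question raised in~\cite{MR17}.

\subsection{Our contributions}

In the $k$-RTD problem, the input is an integer $k$ and a class $\cC$, written out as a boolean matrix with $n = |\cC| \cdot |X|$ entries. The task is to decide whether $\RTD(\cC) \leq k$. Since $\RTD(\cC) \leq \log_2 |\cC|$~\cite{DFSZ14}, this can be done in $n^{O(\log n)}$ time by repeatedly searching for a concept with a small teaching set and removing it. Manurangsi~\cite{Man24} proved a matching conditional lower bound.

\begin{theorem}[\cite{Man24}] \label{thm:main}
If ETH holds, then $k$-RTD cannot be solved in $n^{o(\log n)}$ time.
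\end{theorem}

Our contribution is a simpler proof of this theorem. The proof in~\cite{Man24}, the only earlier one we know of, goes from 3SAT to Dominating Set and then to $k$-RTD. Its second step establishes three properties of a gadget class, uses the gadget in two different ways to build two kinds of concepts, and treats the two kinds separately in both completeness and soundness. Our proof has no intermediate problem and no gadget lemma, and one formula defines all of its concepts. Soundness needs no case analysis, and for completeness we write down the teaching plan.

Several ingredients come from earlier work. Shinohara and Miyano~\cite{SM90} encoded hitting sets as teaching sets. The idea of replicating a concept, so that distinguishing its copies uses up all $k$ examples, is from~\cite{Man24}. Splitting the variables into blocks and listing the assignments to each block is standard~\cite{MV88,PW10}; see~\cite{KKW26} for a recent use. Teaching larger concepts first, by positive examples, is familiar from intersection-closed classes~\cite{Kuh99,DFSZ14}. What is new is the way the copies are made: we switch the blocks on and off. This one step forces the first teaching set of a plan both to be an assignment and to satisfy the formula.

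\section{Preliminaries}

We write $[k] = \{1, \dots, k\}$ and use $\sd$ for symmetric difference. Thus $S$ is a teaching set of $c$ with respect to $\cC$ iff $S$ meets $c \sd c'$ for every other $c' \in \cC$.

An assignment to a subset of the variables \emph{satisfies} a clause if it sets some literal of the clause to true. If a full assignment is cut into pieces, then it satisfies a clause iff one of the pieces does. No assignment satisfies the \emph{empty clause}.

\subsection{Exponential Time Hypothesis}

\begin{assumption}[Exponential Time Hypothesis (ETH)~\cite{IP01,IPZ01}]
No algorithm decides the satisfiability of $N$-variable 3CNF formulas in $2^{o(N)}$ time.
\end{assumption}

The recent preprint~\cite{MIT26} treats ETH as refuted and works with a weaker hypothesis. We do not assess that claim. Our reduction is unconditional, and Section~\ref{sec:conclusion} records what it gives under a weaker assumption.

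\section{Main Reduction}

\begin{theorem} \label{thm:red}
Given a 3CNF formula $\varphi$ with $N$ variables and $m$ clauses, and an integer $k \in [N]$, one can construct a concept class $\cC$ over a domain $X$ such that
\[
|\cC| = (m+1)2^k, \qquad |X| \leq (m+1)\left(k 2^{\lceil N/k \rceil} + 1\right),
\]
and $\RTD(\cC) \leq k$ iff $\varphi$ is satisfiable. The construction takes time polynomial in $N$, $|\cC|$ and $|X|$.
\end{theorem}

The main theorem follows by balancing the two sizes.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
After deleting repeated clauses, we have $m = O(N^3)$. Apply Theorem~\ref{thm:red} with $k = \lceil \sqrt{N} \rceil$. In $2^{O(\sqrt{N})}$ time, this produces an instance of size $n = 2^{\Theta(\sqrt{N})}$. An $n^{o(\log n)}$-time algorithm for $k$-RTD would therefore decide the satisfiability of $\varphi$ in $2^{o(N)}$ time, contradicting ETH.
\end{proof}

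We first explain where the construction comes from. The proof in Section~\ref{sec:proof} does not depend on this discussion.

\paragraph{Overview I: Clauses as Concepts.}
Split the variables into $k$ blocks, and take as points the assignments to single blocks. Add the empty clause to the list of clauses, and represent each clause by the set of points that do not satisfy it. A teaching set for the empty clause is then a set of points that together satisfy all the other clauses. However, it might take conflicting points from one block, and a teaching plan might begin with a different clause.

\paragraph{Overview II: Switching Blocks On and Off.}
Replace each concept by its $2^k$ intersections with unions of blocks. To tell one copy from the others, a teaching set of size $k$ must take exactly one point per block, so it is a full assignment. All clauses falsified by this assignment look alike on these points, so it may falsify only the clause being taught. As it always falsifies the empty clause, it satisfies $\varphi$.

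\paragraph{Overview III: Finishing the Plan.}
When $\varphi$ is satisfiable, we must also teach the remaining concepts. For this we give each point a \emph{tag} $t$, meaning that it does not count as satisfying clause $t$. A satisfying assignment tagged with $j$ then teaches the largest copy of clause $j$, once the copies of the empty clause are gone. The smaller copies leave an example to spare, which we spend on an extra point that names the clause.

\subsection{Proof of Theorem~\ref{thm:red}} \label{sec:proof}

\begin{proof}
Let $\psi_1, \dots, \psi_m$ be the clauses of $\varphi$, let $\psi_0$ be the empty clause, and let $J = \{0, 1, \dots, m\}$. Partition the variables into blocks $B_1, \dots, B_k$ of size at most $\lceil N/k \rceil$.
\begin{itemize}
\item The domain $X$ consists of the elements of $J$ and of all triples $(i, a, t)$, where $i \in [k]$, $a$ is an assignment to $B_i$, and $t \in J$.
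\item For every $j \in J$ and $A \subseteq [k]$, the class $\cC$ contains the concept
\[
c_{j,A} = \{j\} \cup \bigcup_{i \in A} P_{j,i},
\quad \text{where} \quad
P_{j,i} = \{(i,a,t) \in X \mid t = j \text{ or } a \text{ does not satisfy } \psi_j\}.
\]
\end{itemize}
For each $j$, the sets $P_{j,1}, \dots, P_{j,k}$ are nonempty and pairwise disjoint. Hence $c_{j,A}$ determines both $j$ and $A$. The bounds on the sizes and the running time are immediate.

\paragraph{Completeness.}
Let $a_1, \dots, a_k$ be the restrictions of a satisfying assignment to the blocks. Order the concepts by increasing $j$ and, for equal $j$, by decreasing $|A|$, breaking ties arbitrarily. For $c_{j,A}$, use the set
\[
S = \{(i, a_i, j) \mid i \in A\}, \quad \text{together with the point } j \text{ if } A \neq [k].
\]
Then $|S| \leq k$ and $S \subseteq c_{j,A}$. Suppose that $c_{j',A'}$ agrees with $c_{j,A}$ on $S$, that is, $S \subseteq c_{j',A'}$. Then $A' \supseteq A$. If $j' \neq j$, then $j \notin S$, so $A = [k]$ and $(i,a_i,j) \in P_{j',i}$ for all $i \in [k]$. This says that no $a_i$ satisfies $\psi_{j'}$, which forces $j' = 0$. Thus we always have $j' \leq j$ and $A' \supseteq A$, so $c_{j',A'}$ equals $c_{j,A}$ or precedes it. These sets therefore form a teaching plan, and $\RTD(\cC) \leq k$.

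\paragraph{Soundness.}
Suppose that $\RTD(\cC) \leq k$. The first concept $c_{j,A}$ of an optimal plan has a teaching set $S$ with respect to all of $\cC$, with $|S| \leq k$. For every $i \in [k]$, the set $S$ meets
\[
c_{j,A} \sd c_{j, A \sd \{i\}} = P_{j,i}.
\]
These $k$ sets are disjoint, so $S$ consists of exactly one point $s_i = (i, a_i, t_i)$ from each $P_{j,i}$. Let $a$ be the full assignment formed by $a_1, \dots, a_k$.

Consider any $j' \in J$ such that $a$ does not satisfy $\psi_{j'}$. Then $s_i \in P_{j',i}$ for all $i$, so
\[
c_{j',A} \cap S = \{s_i \mid i \in A\} = c_{j,A} \cap S.
\]
Since $S$ is a teaching set, $j' = j$. Hence $a$ falsifies at most one of $\psi_0, \dots, \psi_m$. It falsifies $\psi_0$, so it satisfies $\varphi$.
\end{proof}

\section{Conclusion and Open Questions} \label{sec:conclusion}

We have derived the lower bound of~\cite{Man24} by a single reduction from 3SAT. The construction also recovers that paper's reduction from Dominating Set. The proof uses only that each $a_i$ is chosen freely from a nonempty set, and that $(a_1, \dots, a_k)$ satisfies a clause iff some $a_i$ does. Given a graph on the vertex set $[m]$, let each $a_i$ range over the vertices, and read ``$a_i$ satisfies $\psi_j$'' as ``$j \neq 0$ and $a_i$ is equal or adjacent to $j$''. In $2^{O(k)} m^{O(1)}$ time, we obtain a class with $\RTD(\cC) \leq k$ iff the graph has a dominating set of size at most $k$. The W[2]-hardness and LOGNP-hardness of $k$-RTD then follow as in~\cite{Man24}.

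Like the original reduction, ours remains informative without ETH. Since $\log n = \Theta(\sqrt{N})$, an $n^{O(\log^{1-\delta} n)}$-time algorithm for $k$-RTD, with $0 < \delta \leq 1$, would solve 3SAT in $2^{O(N^{1-\delta/2})}$ time. To exclude such algorithms, it thus suffices to assume that 3SAT has no $2^{O(N^{1-\varepsilon})}$-time algorithm for any $\varepsilon > 0$ (cf.~\cite{MIT26}).

Our classes always have $\RTD(\cC) \leq k+1$, because the point $j$ and one point from each $P_{j,i}$ form a teaching set of $c_{j,A}$. The reduction therefore does not address the question from~\cite{Man24} of whether RTD is hard to approximate. Nor does it settle whether $k$-RTD lies in W[2] or in LOGNP, which is also asked there.

\end{document}
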